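# $L_p$ Error Asymptotics for Supersmooth Deconvolution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We find the limit law of the integrated $p$th power deviation of a deconvolution kernel density estimator from its mean, $1\le p<\infty$, when the characteristic function of the error has no zeros and is asymptotic to a real multiple of $|t|^{\lambda_0}\exp(-|t|^\lambda/\mu)$. The unknown density is arbitrary. The Fourier transform of the kernel has compact support and behaves like a power at its endpoints, where it must vanish if $p=1$. For $p<2$ we also require bounds on the derivatives of the two Fourier transforms. After centring, the limit is a centred power of a Rayleigh variable for $\lambda>1$, a non-normal functional of a Gaussian process for $\lambda=1$, and normal for $\lambda<1$, provided in the last case that the bandwidth satisfies $nh^{1-\lambda}\to\infty$. For $\lambda>1$, the uncentred Rayleigh limit holds for all bandwidth sequences if and only if the observations satisfy $\sum_jP(j\le X_1<j+1)^{p/2}<\infty$. The known chi-squared limit of the integrated square error is the case $p=2$, $\lambda>1$.

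*Key words:* deconvolution, Efron–Stein inequality, $L_p$ error, non-parametric density estimation, Poissonization, Rayleigh distribution

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent and identically distributed (i.i.d.) with density $g$, and let $\hat g_n$ be the usual kernel estimator with kernel $K$ and bandwidth $h$. Its global error is well understood in every $L_p$ norm with $1\le p<\infty$. Asymptotic normality was proved for $p=2$ by Bickel & Rosenblatt (1973) and Hall (1984), and for general $p$, under regularity conditions, by Csörgő & Horváth (1988), Horváth (1991) and Beirlant & Mason (1995). The case $p=1$ corresponds to total variation (cf. Devroye & Györfi, 1985), and here no condition on $g$ is required. If $K$ is bounded with compact support, $h\to0$ and $nh^2\to\infty$, then

$$\sqrt n\,\big(\|\hat g_n-E\hat g_n\|_1-E\|\hat g_n-E\hat g_n\|_1\big)\xrightarrow{\mathcal L}N(0,\sigma^2(K)),\tag{1}$$

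a result due to Mason (cf. Giné *et al.*, 2003).

In the deconvolution problem $X_j=Z_j+\epsilon_j$, where $Z_j$ has the unknown density $f$ and is independent of the error $\epsilon_j$, whose density $\psi$ is known. Write $\Phi_u(t)=\int e^{itx}u(x)\,dx$ and $K_h=K(\cdot/h)/h$. The estimator of Carroll & Hall (1988) and Stefanski & Carroll (1990) is

$$\hat f_n(x)=\frac1n\sum_{j=1}^nk_h(x-X_j),\qquad k_h(x)=\frac1{2\pi}\int e^{-itx}\frac{\Phi_K(ht)}{\Phi_\psi(t)}\,dt,$$

and its mean is $K_h*f$. For polynomially decaying $\Phi_\psi$, its $L_p$ rates were given by Fan (1991), and its integrated square error is asymptotically normal (Piterbarg & Penskaya, 1993). We consider supersmooth errors, and assume throughout that

$$\Phi_\psi(t)\ne0\ \text{ for all }t,\qquad\Phi_\psi(t)\sim C_\psi|t|^{\lambda_0}e^{-|t|^\lambda/\mu},\quad|t|\to\infty,\tag{2}$$

with $\lambda,\mu>0$, $\lambda_0\in\mathbb R$ and $C_\psi\in\mathbb R\setminus\{0\}$. Then $\Phi_g$ is integrable, so $g=f*\psi$ is bounded and uniformly continuous.

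Van Es & Uh (2004, 2005) studied $\hat f_n(x)$ at a fixed point, and found for stable errors that the form of its asymptotic variance changes at $\lambda=1$. Two global results are closest to ours. Holzmann & Boysen (2006) proved that if $\lambda>1$, $f\in L_2$ and $EX_1^2<\infty$, then the normalized integrated square error converges in law to $\chi_2^2/2$. This refuted, for $\lambda>1$, the asymptotic normality stated by Butucea (2004) for all $\lambda>0$. They conjectured that normality holds for $\lambda<1$ and fails for $\lambda=1$. Van Es & Gugushvili (2008) obtained a Rayleigh limit for the supremum distance over a compact interval, assuming $\lambda=2$, $EX_1^2<\infty$ and a sharper form of (2).

We are not aware of a limit law under (2) for

$$T_{n,p}=\int_{\mathbb R}|\hat f_n(x)-K_h*f(x)|^p\,dx$$

with any finite $p\ne2$. In section 2 we derive it for all $1\le p<\infty$, all $\lambda>0$ and all densities $f$. For $p\ge2$ we use only (2) and the usual condition on the kernel. For $p<2$ we need the additional assumption 2, and for $\lambda<1$ we need $nh^{1-\lambda}\to\infty$. The theorem of Holzmann & Boysen, freed from its conditions on $f$ and on $EX_1^2$, and their conjecture are contained in the case $p=2$. For $p<2$ there is an effect which the square error does not show. Heavy tails of $X_1$ can change the order of $ET_{n,p}$, although the limit theorem for $T_{n,p}-ET_{n,p}$ remains valid. We characterize the distributions for which this can happen.

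For general $p$ there is no Parseval identity and no $U$-statistic. The rescaling of $k_h$ from which we start goes back, for the sinc kernel and stable errors, to van Es & Uh (2004). From the literature on direct estimation we take Poissonization (Horváth, 1991; Beirlant & Mason, 1995) and the removal of tails by a variance inequality (Giné *et al.*, 2003). The main additional difficulty is that $k_h$ oscillates, has unbounded support and need not be integrable. Lemma 4 deals with this. Section 3 contains some examples.

## 2. $L_p$ error asymptotics

Fix $p\in[1,\infty)$. We work under the following conditions.

**Assumption 1**

$\Phi_K$ is real, symmetric, bounded and zero outside $[-1,1]$, with $\Phi_K(0)=1$. For some $A>0$ and $\alpha\ge0$, we have $\Phi_K(1-t)=At^\alpha+o(t^\alpha)$ as $t\searrow0$.

**Assumption 2** (void if $p\ge2$)

If $p<2$, the following hold.

(a) If $p=1$, then $\alpha>0$.

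(b) $\Phi_K$ is continuously differentiable on $[0,1)$. If $\alpha>0$, then $\Phi_K'(1-t)=O(t^{\alpha-1})$ as $t\searrow0$. If $\alpha=0$, then $\Phi_K'$ is integrable on $[0,1)$.

(c) $\Phi_\psi$ is continuously differentiable on $(0,\infty)$, and $|\Phi_\psi'(t)/\Phi_\psi(t)|\le C(t^{\delta-1}+t^{\lambda-1})$ for some $C>0$, some $\delta\in(0,\lambda]$ and all $t>0$.

Assumptions 1 and 2(b) hold for the sinc kernel ($A=1$, $\alpha=0$) and for $\Phi_K(t)=(1-t^2)_+^3$ ($A=8$, $\alpha=3$). Part (c) holds for all symmetric stable errors, including the normal. Part (a) is necessary. Indeed, if $\alpha=0$, the Fourier transform of $\hat f_n-K_h*f$ almost surely jumps at $1/h$, so that $T_{n,1}=\infty$.

Let $\zeta=(\xi_1+i\xi_2)/\sqrt2$, with $\xi_1,\xi_2$ independent standard normal. Then $|\zeta|^2$ is distributed as $\chi_2^2/2$, and $|\zeta|$ is a Rayleigh variable. Set

$$\Gamma_p=E|\zeta|^p=\Gamma(1+p/2),\qquad\gamma_p=\frac1{2\pi}\int_0^{2\pi}|\cos\theta|^p\,d\theta,$$

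$$\ell(s)=\int_{\mathbb R}\frac{dy}{(1+y^2)^{s/2}}=\frac{\sqrt\pi\,\Gamma((s-1)/2)}{\Gamma(s/2)}\quad(s>1),\qquad d_p=\big\{\gamma_p\,\ell(p(\alpha+1))\big\}^{1/p}.$$

The tail condition that will appear is

$$\sum_{j\in\mathbb Z}P(j\le X_1<j+1)^{p/2}<\infty.\tag{3}$$

It always holds for $p\ge2$. For $p<2$, Hölder's inequality shows that it holds if $E|X_1|^r<\infty$ for some $r>2/p-1$.

We begin with standard normal errors, $\Phi_\psi(t)=e^{-t^2/2}$.

**Theorem 1**

*Let the error be standard normal and let assumptions 1 and 2 hold. Then*

$$\frac{\pi\sqrt n}{A\,\Gamma(\alpha+1)\,d_p\,h^{2\alpha+1-1/p}\,e^{1/(2h^2)}}\,\|\hat f_n-K_h*f\|_p\xrightarrow{\mathcal L}|\zeta|,\qquad n\to\infty,\tag{4}$$

*holds for every sequence $h=h_n\to0$ if and only if (3) is satisfied.*

For $p=2$, squaring (4) and using the duplication formula for the Gamma function gives theorem 1 of Holzmann & Boysen (2006). As $p\to\infty$ we have $d_p\to1$, and the normalization becomes that of van Es & Gugushvili (2008).

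Theorem 1 will follow from two general results, one on the fluctuations of $T_{n,p}$ and one on its mean. Put

$$b=\frac\lambda\mu h^{1-\lambda},\qquad\beta=\begin{cases}1,&\lambda\ge1,\\ b,&\lambda<1,\end{cases}\qquad c_h=\frac{A\Gamma(\alpha+1)}{\pi C_\psi}\Big(\frac\mu\lambda\Big)^{\alpha+1}h^{\lambda(\alpha+1)+\lambda_0-1}e^{1/(\mu h^\lambda)},$$

$$s_n=|c_h|\sqrt{\beta/n},\qquad F_n=\frac{\sqrt\beta}{b\,s_n^p}\,T_{n,p}.$$

Let $\rho$ be the unit mass at $0$ if $\lambda>1$, the law of $\mu X_1$ if $\lambda=1$, and Lebesgue measure if $\lambda<1$. Let $W=(W_1+iW_2)/\sqrt2$, where $W_1,W_2$ are independent real Gaussian white noises with control measure $\rho$. Define

$$L(y)=(1-iy)^{-\alpha-1},\qquad G(y)=\int L(y-z)\,W(dz).$$

**Theorem 2**

*Let (2) and assumptions 1 and 2 hold, let $f$ be any density, and let $n\to\infty$ and $h\to0$.*

*(i) If $\lambda>1$, then $F_n-EF_n\xrightarrow{\mathcal L}d_p^p\,(|\zeta|^p-\Gamma_p)$.*

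*(ii) If $\lambda=1$, then*

$$F_n-EF_n\xrightarrow{\mathcal L}\Xi=\lim_{M\to\infty}\gamma_p\int_{-M}^M\big(|G(y)|^p-E|G(y)|^p\big)\,dy.$$

*The limit defining $\Xi$ exists in mean square, and $\Xi$ is neither degenerate nor normal.*

*(iii) If $\lambda<1$ and $nh^{1-\lambda}\to\infty$, then $F_n-EF_n\xrightarrow{\mathcal L}N(0,\sigma_p^2)$, where*

$$\sigma_p^2=2\gamma_p^2\,\Gamma_p^2\,\ell(2\alpha+2)^p\,\Big(\int g^p\Big)\sum_{m\ge1}\binom{p/2}{m}^2\ell\big(2m(2\alpha+1)\big).\tag{5}$$

The three cases have a simple explanation. The function $k_h$ is approximately a wave of frequency $1/h$ under an envelope of width $b$. If $b\to\infty$, the envelope is asymptotically constant over the bulk of the data, and only one complex amplitude is random. If $b\to0$, the integral consists of about $1/b$ weakly dependent pieces. For $\lambda=1$ the width is constant.

The proof has four steps. We first identify the envelope. We then show that truncating the envelope and the range of integration changes $F_n$ by a variable of small variance. Its mean need not be small, which is why we centre. In the third and fourth steps we find the limit of the truncated statistic for $\lambda\ge1$ and for $\lambda<1$, respectively.

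*Proof of theorem 2*

Put $\omega=b/h$, $\nu=n\beta$ and $Y_j=X_j/b$. Then $\omega\to\infty$ and $\nu\to\infty$, and $\beta Y_1$ is tight. We take $n$ large, so that $\beta\le1\le\nu$. Unless stated otherwise, the positive constants $C,c$ do not depend on $n$, on $y$ or on the truncation levels $R,S,M\ge1$. Define

$$\kappa(y)=\frac{k_h(by)}{c_h},\qquad L_R(y)=L(y)\Big(1-\frac{|y|}R\Big)_+,\qquad\kappa_R(y)=\Re\big(e^{-i\omega y}L_R(y)\big),$$

with $L_\infty=L$. Let $q=2$ for $p\ge2$ and $q=2/(p-1)\in(2,\infty]$ for $p<2$. The conjugate exponent $q'$ satisfies $q'\le\min(p,2)$. Hence the norm

$$[k]=\|k\|_{q'}+\|k\|_\infty$$

dominates $\|k\|_2$ and $\|k\|_p$. Note that $[L]<\infty$ and that $[L-L_R]\to0$ as $R\to\infty$.

**Lemma 1**

*(i) $[\kappa-\kappa_\infty]\to0$. Consequently $[\kappa]\le C$ and $\limsup_n[\kappa-\kappa_R]\le[L-L_R]$.*

*(ii) If $p>1$, then $\|k*u\|_q\le C\|u\|_q$ for $k\in\{\kappa,\kappa_R\}$ and all $u\in L_q$.*

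*(iii) If $p<2$, then $\|y\kappa(y)\|_{r_0}\le C$, with $r_0=\infty$ if $p>1$ and with some $r_0\in[2,\infty)$ if $p=1$.*

*Proof.* The substitution $t=(\omega-s)/b$ gives $\kappa(y)=\Re\big(e^{-i\omega y}\int e^{isy}w_h(s)\,ds\big)$, where $w_h$ vanishes outside $(0,\omega)$ and on this interval

$$w_h(s)=\frac{\omega^\alpha\Phi_K(1-s/\omega)}{A\Gamma(\alpha+1)}\,J_h(s),\qquad J_h(s)=\frac{C_\psi h^{-\lambda_0}e^{-\omega/\lambda}}{\Phi_\psi((\omega-s)/b)}.$$

The function $\kappa_\infty$ has the same representation with $w(s)=s^\alpha e^{-s}1_{\{s>0\}}/\Gamma(\alpha+1)$ in place of $w_h$. By (2), uniformly in $s\le\omega/2$,

$$J_h(s)=(1+o(1))\,(1-s/\omega)^{-\lambda_0}\exp\Big\{-\frac\omega\lambda\big(1-(1-s/\omega)^\lambda\big)\Big\}.$$

For $s>\omega/2$ we have $|J_h(s)|\le Ch^{-2|\lambda_0|}\exp\{-(1-2^{-\lambda})\omega/\lambda\}\le Ce^{-c\omega}$. As $1-(1-x)^\lambda\ge\min(\lambda,1)x$ on $[0,1]$, it follows that $|w_h(s)|\le Cs^\alpha e^{-cs}$ and that $w_h\to w$ pointwise. Thus $w_h\to w$ in $L_1$ and in $L_2$, and

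$$\|\kappa-\kappa_\infty\|_\infty+\|\kappa-\kappa_\infty\|_2\to0.\tag{6}$$

We have $\Phi_\kappa(t)=\overline{\Phi_\kappa(-t)}=\pi w_h(\omega-t)$ for $t>0$, so $|\Phi_\kappa|\le C$. Further, $\Phi_{\kappa_R}$ is the convolution of $\pi w(\omega-t)+\pi w(\omega+t)$ with a Fejér probability density. Its supremum and its total variation are therefore at most $C$. This proves the lemma for $p\ge2$.

Let $p<2$. By assumption 2(c), $|J_h'|\le C|J_h|$ on $(0,\omega/2]$. Since $1/b$ is at most a power of $\omega$, we obtain

$$|w_h'(s)|\le\begin{cases}C\big(\omega^{\alpha-1}|\Phi_K'(1-s/\omega)|+s^\alpha\big)e^{-cs},&0<s\le\omega/2,\\ Ce^{-c\omega}\big(1+(\omega-s)^{\delta-1}\big),&\omega/2<s<\omega.\end{cases}$$

By assumption 2(b), $w_h'$ is bounded in $L_1(0,\omega)$. Hence $\Phi_\kappa$ has uniformly bounded variation, and $|y\kappa(y)|\le C$.

If $\alpha>0$, the first bound is at most $C(s^{\alpha-1}+s^\alpha)e^{-cs}$, so $w_h'$ is bounded in $L_r$ for some $r\in(1,2]$. In this case $\Phi_\kappa$ is continuous at $0$ and at $\pm\omega$, and hence absolutely continuous. The Hausdorff–Young inequality now gives (iii) for $p=1$.

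By (iii) and Hölder's inequality, the tails of $\int|\kappa|^{q'}$ are uniformly small, so (i) follows from (6). Finally, (ii) follows from Stechkin's theorem: for $1<q<\infty$, a function of bounded variation is a Fourier multiplier on $L_q$, with norm at most a constant times the sum of its supremum and its total variation (cf. Duoandikoetxea, 2001, chapter 3). ∎

For real $k$ with $[k]<\infty$, put

$$V_m^k(y)=\nu^{-1/2}\sum_{j=1}^m\{k(y-Y_j)-Ek(y-Y_j)\},\qquad V^k=V_n^k,\qquad U^k(y)=V^k(y)-\nu^{-1/2}k(y-Y_1).$$

The process $U^k$ is independent of $Y_1$. Since $(\hat f_n-K_h*f)(by)=\operatorname{sgn}(C_\psi)\,s_nV^\kappa(y)$, we have

$$F_n=\sqrt\beta\int|V^\kappa(y)|^p\,dy.$$

The function $v_k(y)=\beta^{-1}Ek^2(y-Y_1)$ satisfies $\beta\int v_k=\|k\|_2^2$ and $v_k\le C[k]^2$. For $\lambda<1$, the second property holds because the density of $Y_1$ is at most $b\|g\|_\infty$. For $r\ge2$ and $m\le2n$, Rosenthal's inequality gives

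$$E|V_m^k(y)|^r+E|U^k(y)|^r\le C_r\big(v_k(y)^{r/2}+\nu^{1-r/2}\|k\|_\infty^{r-2}v_k(y)\big)\le C_r[k]^{r-2}v_k(y).\tag{7}$$

In particular,

$$\sup_yE|U^k(y)|^r+\beta\int E|U^k(y)|^r\,dy\le C_r[k]^r,\tag{8}$$

and the same holds for $V_m^k$.

Next write $V^{\kappa_R}(y)=\Re(e^{-i\omega y}G_{n,R}(y))$, where

$$G_{n,R}(y)=\nu^{-1/2}\sum_{j=1}^n\big\{e^{i\omega Y_j}L_R(y-Y_j)-Ee^{i\omega Y_j}L_R(y-Y_j)\big\}.$$

Let $G_R(y)=\int L_R(y-z)\,W(dz)$. This process is circular, that is, $e^{i\theta}G_R$ has the same law as $G_R$ for every $\theta$.

**Lemma 2**

*Fix $R<\infty$. If $\lambda\ge1$, then $G_{n,R}\xrightarrow{\mathcal L}G_R$ in $C([-M,M];\mathbb C)$ for every $M$. If $\lambda<1$, then for every $x$ the finite-dimensional distributions of $G_{n,R}(x/b+\cdot)$ converge to those of $g(x)^{1/2}G_R$, and*

$$\sup_y|E\kappa_R(y-Y_1)|=o(b).\tag{9}$$

*Proof.* The summands are bounded by $2\nu^{-1/2}$. By Lindeberg's theorem, finite-dimensional convergence therefore follows from convergence of the second moments.

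Let $\lambda\ge1$ and let $u$ be bounded and continuous. Then $Eu(Y_1)\to\int u\,d\rho$, and $Ee^{il\omega Y_1}u(Y_1)\to0$ for $l=1,2$. Here we use the Riemann–Lebesgue lemma, the identity $\omega Y_1=X_1/h$, and the fact that either $Y_1=\mu X_1$ or $Y_1\to0$. This gives the second moments. Tightness follows from $E|G_{n,R}(y)-G_{n,R}(y')|^2\le C|y-y'|^2$, as $L_R$ is Lipschitz.

Let $\lambda<1$ and let $u$ be continuous with compact support. By the uniform continuity of $g$, uniformly in $y$,

$$b^{-1}Ee^{il\omega Y_1}u(Y_1-y)=e^{il\omega y}g(by)\Phi_u(l\omega)+o(1),\qquad l=0,1,2.\tag{10}$$

For $l\ne0$ the right-hand side tends to zero uniformly. This gives the second moments and (9). ∎

**Lemma 3**

*Let $\lambda<1$ and $2Sb\|g\|_\infty\le1/2$. Let $D(y)$ be a real, jointly measurable, square-integrable process with $\int E|D(y)|\,dy<\infty$. Suppose that $D(y)$ depends only on those of $Y_1,\dots,Y_m$ which lie in $[y-S,y+S]$. Then*

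$$\operatorname{var}\int D(y)\,dy\le8S\int\operatorname{var}D(y)\,dy.$$

*Proof.* Put $a(y)=P(|Y_1-y|\le S)$, so that $a\le1/2$ and $\int a=2S$. Let $|y-y'|>2S$, and let $u,u'$ be functions which are constant outside $[y-S,y+S]$ and $[y'-S,y'+S]$, respectively. In computing the correlation of $u(Y_1)$ and $u'(Y_1)$ we may take both constants to be zero. The covariance is then $-Eu(Y_1)\,Eu'(Y_1)$. By the Cauchy–Schwarz inequality, $(Eu(Y_1))^2\le a(y)Eu^2(Y_1)$, and hence $(Eu(Y_1))^2\le2a(y)\operatorname{var}u(Y_1)$. The correlation is thus at most $2\sqrt{a(y)a(y')}$ in modulus.

For independent pairs $(A_j,B_j)$, the maximal correlation between $(A_1,\dots,A_m)$ and $(B_1,\dots,B_m)$ equals the largest of the maximal correlations of the pairs (Witsenhausen, 1975). With $\sigma^2(y)=\operatorname{var}D(y)$, it follows that for all $y,y'$,

$$|\operatorname{cov}(D(y),D(y'))|\le\sigma(y)\sigma(y')\Big(1_{\{|y-y'|\le2S\}}+2\sqrt{a(y)a(y')}\Big).$$

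Each of the two terms has double integral at most $4S\int\sigma^2$. This proves the bound for integrals of $D$ over bounded intervals, and Fatou's lemma extends it to $\mathbb R$. ∎

We come to the truncation step. Put

$$F_n^{R,M}=\sqrt\beta\int_{|y|\le M/\beta}|V^{\kappa_R}(y)|^p\,dy,\qquad F_n^R=F_n^{R,\infty}.$$

**Lemma 4**

*We have*

$$\lim_{R\to\infty}\limsup_n\operatorname{var}(F_n-F_n^R)=0,\tag{11}$$

*and, for each $R<\infty$,*

$$\lim_{M\to\infty}\limsup_n\operatorname{var}(F_n^R-F_n^{R,M})=0.\tag{12}$$

*Proof.* If $H$ is a square-integrable symmetric function of $Y_1,\dots,Y_n$ and $H^\circ$ is any function of $Y_2,\dots,Y_n$, then $\operatorname{var}H\le nE(H-H^\circ)^2$ (Efron & Stein, 1981). We obtain $H^\circ$ by replacing $V$ with $U$. With $\varphi(x)=p\operatorname{sgn}(x)|x|^{p-1}$,

$$\Delta_k:=\sqrt{n\beta}\int\big(|V^k|^p-|U^k|^p\big)=\int k(y-Y_1)\int_0^1\varphi\big(U^k(y)+\theta\nu^{-1/2}k(y-Y_1)\big)\,d\theta\,dy.$$

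For (12), take $k=\kappa_R$ and restrict the integral to $|y|>M/\beta$. It then vanishes unless $|\beta Y_1|>M-R$. By (8), its conditional second moment given $Y_1$ is bounded by a constant depending only on $R$. As $\beta Y_1$ is tight, (12) follows.

For (11) we have to bound $\Delta_\kappa-\Delta_{\kappa_R}$ in the norm $\|\cdot\|_P$ of $L_2(P)$.

*The case $p>1$.* We use

$$|\varphi(x)-\varphi(x')|\le\begin{cases}C|x-x'|^{p-1},&p\le2,\\ C|x-x'|\,(|x|+|x'|)^{p-2},&p>2.\end{cases}\tag{13}$$

Put $\Lambda(k,l)=\int k(y-Y_1)\varphi(U^l(y))\,dy$, and let $k,l,l'\in\{\kappa,\kappa_R,\kappa_S\}$. By (13), $|\Delta_k-\Lambda(k,k)|$ is at most $C\nu^{-(p-1)/2}\|k\|_p^p$ if $p\le2$, and at most

$$C\nu^{-1/2}\int k^2(t)\big(|U^k(Y_1+t)|+1\big)^{p-2}dt$$

if $p>2$. By Minkowski's inequality and (8), $\|\Delta_k-\Lambda(k,k)\|_P\to0$.

For non-random $u\in L_q$ we have

$$\Big\|\int k(y-Y_1)u(y)\,dy\Big\|_P\le C\beta^{1/q}\|u\|_q.\tag{14}$$

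For $\lambda\ge1$ this is Hölder's inequality. For $\lambda<1$, bound the $L_2(P)$ norm by the $L_q(P)$ norm and the density of $Y_1$ by $b\|g\|_\infty$, and apply lemma 1(ii). We use (14) conditionally on $Y_2,\dots,Y_n$. With Jensen's inequality this gives

$$\|\Lambda(k,l)-\Lambda(k,l')\|_P\le C\Big(\beta\int E|\varphi(U^l)-\varphi(U^{l'})|^q\Big)^{1/q}\le C[l-l']^{\min(p-1,1)}.\tag{15}$$

The last step uses (13), the identity $U^l-U^{l'}=U^{l-l'}$ and (8). If $p\le2$ we take $r=q(p-1)=2$ in (8). If $p>2$ we apply Hölder's inequality and take $r=2p-2$.

The operator in (14) need not have small norm for $k=\kappa-\kappa_R$. We therefore introduce a second truncation level $S$ and write

$$\Lambda(\kappa,\kappa)-\Lambda(\kappa_R,\kappa_R)=\{\Lambda(\kappa,\kappa)-\Lambda(\kappa,\kappa_S)\}+\Lambda(\kappa-\kappa_R,\kappa_S)+\{\Lambda(\kappa_R,\kappa_S)-\Lambda(\kappa_R,\kappa_R)\}.$$

By (15) and lemma 1(i), the terms in braces vanish when $n\to\infty$, $R\to\infty$ and $S\to\infty$, in this order. It remains to show that, for fixed $S$,

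$$\|\Lambda(\kappa-\kappa_R,\kappa_S)\|_P\le C\sqrt S\,[\kappa-\kappa_R]+o(1).\tag{16}$$

For $\lambda\ge1$ this follows from Hölder's inequality and (8).

For $\lambda<1$, condition on $Y_1$. By lemma 3 and (8), the conditional variance is at most $CS\|\kappa-\kappa_R\|_2^2$. The conditional mean is $\int(\kappa-\kappa_R)(y-Y_1)e_n(y)\,dy$, where $e_n(y)=E\varphi(U^{\kappa_S}(y))$. By (14), it suffices to prove that $b\int|e_n|^q\to0$.

For any sequence $y_n$, Lindeberg's theorem shows that every subsequential limit law of $U^{\kappa_S}(y_n)$ is centred normal, possibly degenerate. Since $\varphi$ is odd and continuous and all moments are bounded, $\sup_y|e_n(y)|\to0$. Thus $b\int_{|y|\le M/b}|e_n|^q\to0$ for each $M$. Moreover, $|e_n|^q\le Cv_{\kappa_S}$ by Jensen's inequality and (7), so that

$$b\int_{|y|>M/b}|e_n|^q\le C\,P(|X_1|>M-bS).$$

This proves (16), and hence (11) for $p>1$.

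*The case $p=1$.* Now $\Delta_k=\int k(t)\,\Theta_k(t)\,dt$, where

$$\Theta_k(t)=\int_0^1\operatorname{sgn}\big(U^k(Y_1+t)+\theta\nu^{-1/2}k(t)\big)\,d\theta.$$

Therefore

$$\|\Delta_\kappa-\Delta_{\kappa_R}\|_P\le\|\kappa-\kappa_R\|_1+2\int|L(t)|\,P\big(\Theta_\kappa(t)\ne\Theta_{\kappa_R}(t)\big)^{1/2}dt.\tag{17}$$

For $\eta>0$ and large $n$, by (8), the probability in (17) is at most

$$P\big(|U^{\kappa_R}(Y_1+t)|\le2\eta\big)+C\eta^{-2}[\kappa-\kappa_R]^2.$$

By lemma 2 and circularity, given $X_1=x$ the variable $U^{\kappa_R}(Y_1+t)$ has a centred normal limit. Its variance is

$$\tfrac12|L_R(t)|^2,\qquad\tfrac12E|L_R(\mu x+t-\mu X_2)|^2\qquad\text{or}\qquad\tfrac12g(x)\|L_R\|_2^2,$$

according as $\lambda>1$, $\lambda=1$ or $\lambda<1$. As $R\to\infty$, this variance increases to a positive limit whenever $g(x)>0$. Letting $n\to\infty$, $R\to\infty$ and then $\eta\to0$, we see that the probability in (17) vanishes in the iterated limit for every $t$. As $L\in L_1$, (11) follows from the reverse Fatou lemma and lemma 1(i). ∎

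*Proof of theorem 2 continued*

By lemma 4 and theorem 25.5 of Billingsley (1995), it suffices to find the limit law of $F_n^{R,M}-EF_n^{R,M}$ for fixed $R$ and $M$, and then to let $M\to\infty$ and $R\to\infty$. We use two classical facts.

First, if $\Psi(y,\theta)$ is continuous, and $2\pi$-periodic in $\theta$, then for every bounded interval $I$,

$$\int_I\Psi(y,\omega y)\,dy\to\int_I\frac1{2\pi}\int_0^{2\pi}\Psi(y,\theta)\,d\theta\,dy.\tag{18}$$

This is seen by cutting $I$ into periods.

Secondly, let $(\xi,\xi')$ be a circular complex Gaussian pair with $E|\xi|^2=\sigma^2$, $E|\xi'|^2=\sigma'^2$ and $E\xi\overline{\xi'}=\sigma\sigma'\tau$. Then

$$\operatorname{cov}(|\xi|^p,|\xi'|^p)=\Gamma_p^2(\sigma\sigma')^p\sum_{m\ge1}\binom{p/2}m^2|\tau|^{2m}\le C(\sigma\sigma')^p|\tau|^2.\tag{19}$$

Indeed, the coefficients of $x^{p/2}$ with respect to the Laguerre polynomials $\mathrm{La}_m$ are $(-1)^m\Gamma_p\binom{p/2}m$. For $\sigma=\sigma'=1$, the Hille–Hardy formula gives $E\,\mathrm{La}_m(|\xi|^2)\mathrm{La}_l(|\xi'|^2)=\delta_{ml}|\tau|^{2m}$.

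*The case $\lambda\ge1$.* If $u_n\to u$ in $C([-M,M];\mathbb C)$, then (18) shows that

$$\int_{-M}^M|\Re(e^{-i\omega y}u_n(y))|^p\,dy\to\gamma_p\int_{-M}^M|u(y)|^p\,dy.$$

By (8), $F_n^{R,M}$ is uniformly integrable. Lemma 2 and the extended continuous mapping theorem therefore give

$$F_n^{R,M}-EF_n^{R,M}\xrightarrow{\mathcal L}\Xi^{R,M}:=\gamma_p\int_{-M}^M\big(|G_R|^p-E|G_R|^p\big).$$

Put $r=\min(p,2)$. As $\rho$ is a probability measure and $|L|\le1$, (19) and Jensen's inequality yield, for all $R,S\in[1,\infty]$,

$$0\le\operatorname{cov}\big(|G_R(y)|^p,|G_S(y')|^p\big)\le C\big|EG_R(y)\overline{G_S(y')}\big|^r\le C\int|L(y-z)L(y'-z)|^r\rho(dz).$$

The last bound has integral $C\|L\|_r^{2r}<\infty$ over $(y,y')$. By dominated convergence, $\Xi^{R,M}$ has a mean square limit $\Xi^R$ as $M\to\infty$, for each $R\le\infty$, and $\Xi^R\to\Xi^\infty$ in mean square. For $\lambda>1$ we have $G=\zeta L$ and $\gamma_p\|L\|_p^p=d_p^p$, which proves (i). For $\lambda=1$ we obtain the convergence in (ii). Moreover $\sigma^2:=\operatorname{var}\Xi>0$, since the covariances are non-negative, and positive near the diagonal.

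Suppose now that $\lambda=1$ and that $\Xi$ is normal. For $a=(a_1,a_2)$ in the real Hilbert space $L_2(\rho)\times L_2(\rho)$, put

$$u_a(y)=2^{-1/2}\int L(y-z)(a_1+ia_2)(z)\,\rho(dz).$$

Let $\|a\|=1$ and $s>0$, and let $E_s$ denote expectation after the Cameron–Martin shift of $(W_1,W_2)$ by $sa$. The shifted measure has relative entropy $s^2/2$, so Jensen's inequality gives $tE_s\Xi\le\log Ee^{t\Xi}+s^2/2$. Taking $t=s/\sigma$ we get $E_s\Xi\le s\sigma$. The density of the shifted measure is square-integrable, and hence

$$E_s\Xi=\gamma_p\int\big(E|G(y)+su_a(y)|^p-E|G(y)|^p\big)\,dy.$$

The integrand is non-negative, by symmetry and convexity. Fatou's lemma gives $\liminf_{s\to\infty}s^{-p}E_s\Xi\ge\gamma_p\|u_a\|_p^p$. As $u_a\ne0$ for some $a$, this is a contradiction if $p>1$.

If $p=1$, we conclude that $\gamma_1\|u_a\|_1\le\sigma\|a\|$ for all $a$. Expand $G=\sum_j\xi_ju_{e_j}$, where $(e_j)$ is an orthonormal basis and the $\xi_j$ are i.i.d. standard normal. Then $\gamma_1\int_{-M}^M|\sum_{j\le m}\xi_ju_{e_j}|$ is an even function of $(\xi_1,\dots,\xi_m)$ with Lipschitz constant at most $\sigma$. An even function has no Hermite component of degree one, so its variance is at most half the expected squared norm of its gradient. Letting $m\to\infty$ and $M\to\infty$, we obtain $\sigma^2\le\sigma^2/2$. This contradiction proves (ii).

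*The case $\lambda<1$.* Constants may now depend on $R$ and $M$. We take $M$ so large that $\int_{-M}^Mg^p>0$. Write $V_m=V_m^{\kappa_R}$ and

$$H_m=\sqrt b\int_{|y|\le M/b}|V_m|^p,$$

so that $H_n=F_n^{R,M}$. Let $l\le m$ both be $n+O(\sqrt n)$. Then $\sup_yE(V_m(y)-V_l(y))^2=O(n^{-1/2})$, and all moments of $V_m(y)$ and $V_l(y)$ are bounded. Lemma 3 gives

$$\operatorname{var}(H_m-H_l)\le16RM\sup_yE\big(|V_m(y)|^p-|V_l(y)|^p\big)^2\to0.$$

For each $y$ we have $V_l=E(V_m\mid Y_1,\dots,Y_l)$ and $(l/m)V_m=E(V_l\mid V_m)$. By Jensen's inequality, $E|V_l|^p\le E|V_m|^p\le(m/l)^pE|V_l|^p$. Since $EH_l=O(b^{-1/2})$, it follows that $EH_m-EH_l=O((nb)^{-1/2})\to0$. Consequently, if $N_n$ is Poisson with mean $n$ and independent of the i.i.d. sequence $(Y_j)_{j\ge1}$, then $H_{N_n}-H_n\to0$ in probability.

Define

$$\tilde G(y)=\nu^{-1/2}\Big\{\sum_{j\le N_n}e^{i\omega Y_j}L_R(y-Y_j)-nEe^{i\omega Y_1}L_R(y-Y_1)\Big\},$$

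$$\tilde V(y)=\Re\big(e^{-i\omega y}\tilde G(y)\big),\qquad\tilde H=\sqrt b\int_{|y|\le M/b}|\tilde V|^p.$$

The joint cumulants of order $r\ge2$ of the real and imaginary parts of $\tilde G$ are $O(\nu^{1-r/2})$, and their second moments are given by (10). Thus $\tilde G$ has uniformly bounded moments of every order, and the same local limits as $G_{n,R}$ in lemma 2. By (9),

$$\sup_y|\tilde V(y)-V_{N_n}(y)|=\nu^{-1/2}|N_n-n|\,o(b)=o_P(\sqrt b).$$

Hence $|\tilde H-H_{N_n}|\le o_P(b)\int_{|y|\le M/b}(|\tilde V|+1)^{p-1}=o_P(1)$, and so

$$\tilde H-H_n\to0\quad\text{in probability}.\tag{20}$$

The restrictions of $\tilde V$ to sets more than $2R$ apart are independent. Therefore

$$\operatorname{var}\tilde H=\int_{-M}^M\int_{-2R}^{2R}1_{\{|x+bt|\le M\}}\operatorname{cov}\big(|\tilde V(x/b)|^p,|\tilde V(x/b+t)|^p\big)\,dt\,dx.$$

Put $\Psi(t,\theta)=\operatorname{cov}(|\Re G_R(0)|^p,|\Re(e^{-i\theta}G_R(t))|^p)$. For fixed $x$ and $t$, the covariance in the integral equals $g(x)^p\Psi(t,\omega t)+o(1)$. To see this, pass to subsequences along which $e^{i\omega x/b}$ and $e^{i\omega t}$ converge, and use uniform integrability and circularity. Circularity also shows that the mean of $\Psi(t,\cdot)$ over a period is $\gamma_p^2\operatorname{cov}(|G_R(0)|^p,|G_R(t)|^p)$. By bounded convergence and (18),

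$$\operatorname{var}\tilde H\to\sigma_{R,M}^2:=\gamma_p^2\Big(\int_{-M}^Mg^p\Big)\int\operatorname{cov}\big(|G_R(0)|^p,|G_R(t)|^p\big)\,dt>0.$$

Cutting the range of integration at the integers writes $\tilde H-E\tilde H$ as a sum of $O(1/b)$ centred, $(\lceil2R\rceil+1)$-dependent variables, each with third absolute moment $O(b^{3/2})$. A sum of centred $m$-dependent variables with total variance one has Kolmogorov distance from $N(0,1)$ at most $C_m$ times the sum of the third absolute moments (Chen & Shao, 2004, theorem 2.6). Together with (20), this gives $H_n-E\tilde H\xrightarrow{\mathcal L}N(0,\sigma_{R,M}^2)$.

By lemma 3, $\operatorname{var}H_n$ is bounded. The tight sequence $H_n-E\tilde H$ is therefore bounded in $L_2(P)$, and its mean tends to zero. Thus $H_n-EH_n\xrightarrow{\mathcal L}N(0,\sigma_{R,M}^2)$.

It remains to let $M\to\infty$ and $R\to\infty$. The variances $\|L_R\|_2^2$ are bounded away from zero and infinity. By (19), the covariance in $\sigma_{R,M}^2$ is at most $C(|L|*|L|)^2(t)$. This is integrable by Young's inequality, since $L\in L_{4/3}$, so we may pass to the limit under the integral. By Plancherel's theorem,

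$$\big|EG(0)\overline{G(t)}\big|=2\pi\Big|\int e^{ist}w^2(s)\,ds\Big|=\ell(2\alpha+2)\,(1+t^2/4)^{-(2\alpha+1)/2}.$$

Inserting this in (19) and integrating over $t$ gives (5). ∎

*Remark 1.* Theorem 2 remains true with the actual error $\int|\hat f_n-f|^p$ in place of $T_{n,p}$, provided that

$$\|K_h*f-f\|_\infty+\sqrt{\beta/b}\,\|K_h*f-f\|_2=o(s_n).$$

Indeed, $f$ is then bounded, and $V^\kappa$ is replaced by $V^\kappa+B_n$, where $B_n\in L_p$ is non-random and $\|B_n\|_\infty+\beta\|B_n\|_2^2\to0$. The process $U^\kappa$ enters the proof of (11) only through the bounds (8) for $U^\kappa$, $U^\kappa-U^{\kappa_R}$ and $U^\kappa-U^{\kappa_S}$. Adding $B_n$ changes these bounds by $o(1)$. Hence (11) still holds, with the same $F_n^R$.

*Remark 2.* The bandwidth condition in (iii) holds whenever $s_n$ is bounded, since $1/h$ is then at most a power of $\log n$. It cannot be dropped. Let $p=1$, $\lambda<1$ and $\nu=nb\to0$. Then

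$$\big|\Delta_\kappa-\|\kappa\|_1\big|\le2\int\min\big(|\kappa(t)|,\sqrt\nu\,|U^\kappa(Y_1+t)|\big)\,dt.$$

The second moments of $U^\kappa$ are still bounded, so the right-hand side tends to zero in $L_2(P)$ by lemma 1(i). The Efron–Stein inequality gives $\operatorname{var}F_n\to0$.

We turn to the centring constant. Let $\tau(x)=E|G(x)|^2$ if $\lambda\ge1$, and $\tau(x)=\ell(2\alpha+2)g(x)$ if $\lambda<1$. Call a bandwidth sequence admissible if $h\to0$ and, in case $\lambda<1$, also $nh^{1-\lambda}\to\infty$.

**Theorem 3**

*Let (2) and assumptions 1 and 2 hold. If (3) is satisfied, then for every admissible bandwidth sequence*

$$\sqrt\beta\,EF_n\to\gamma_p\Gamma_p\int\tau^{p/2}(x)\,dx<\infty.\tag{21}$$

*If (3) fails, then $\sqrt\beta\,EF_n\to\infty$ for some admissible sequence. In particular, for $\lambda>1$,*

$$\frac{\|\hat f_n-K_h*f\|_p}{d_p\,b^{1/p}s_n}\xrightarrow{\mathcal L}|\zeta|\tag{22}$$

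*holds for every sequence $h\to0$ if and only if (3) is satisfied.*

*Proof of theorem 3.* We have $\sqrt\beta\,EF_n=\int E|V^\kappa(x/\beta)|^p\,dx$. By lemmas 1 and 2 and by (8), $V^\kappa(x/\beta)$ converges in law to $N(0,\tau(x)/2)$, with uniformly bounded moments. The integrand therefore converges boundedly to $\gamma_p\Gamma_p\tau^{p/2}(x)$. For (21) it remains to show that the tails of the integral are uniformly small.

The function $v_\kappa(x/\beta)$ is the density of the convolution of the law of $\beta Y_1$ with the measure $\chi_h(dx)=\beta^{-1}\kappa^2(x/\beta)\,dx$. By (6), these convolutions have bounded mass and are tight. For $p\ge2$ the claim now follows from (7).

Let $p<2$ and $I_j=[j,j+1)$. By Jensen's inequality and the subadditivity of $x^{p/2}$,

$$\int_{I_j}E|V^\kappa(x/\beta)|^p\,dx\le\Big(\int_{I_j}v_\kappa(x/\beta)\,dx\Big)^{p/2}\le\sum_{l+m\in\{j-1,\,j\}}\chi_h(I_l)^{p/2}\,P(\beta Y_1\in I_m)^{p/2}.$$

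It suffices to show that the series $\sum_mP(\beta Y_1\in I_m)^{p/2}$ and $\sum_l\chi_h(I_l)^{p/2}$, whose terms are bounded, converge uniformly in $h$.

For the first series, recall that $\beta Y_1=(\beta/b)X_1$, with $\beta/b$ bounded. Its $m$th term is at most the sum of $P(X_1\in I_j)^{p/2}$ over those $j$ for which $(\beta/b)I_j$ meets $I_m$. Each $j$ occurs for a bounded number of $m$, and $|j|$ is large when $|m|$ is. Uniform convergence thus follows from (3).

For the second series, let $z_l$ be the $L_{r_0}$ norm of $y\kappa(y)$ on $\beta^{-1}I_l$. For $|l|\ge2$, Hölder's inequality gives

$$\chi_h(I_l)\le(2\beta/l)^2\,\beta^{-1+2/r_0}z_l^2\le4z_l^2/l^2.$$

By lemma 1(iii), $\sup_lz_l\le C$ if $p>1$, and $\sum_lz_l^{r_0}\le C$ with $r_0<\infty$ if $p=1$. In both cases $\sum_{|l|\ge2}|l|^{-p}z_l^p$ converges uniformly in $h$. This proves (21).

Now suppose that (3) fails, so that $p<2$, and fix a small $h$. By the central limit theorem and Fatou's lemma, with positive constants $c$ depending on $h$,

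$$\liminf_n\int E|V^\kappa|^p\ge c\int\{\operatorname{var}\kappa(y-Y_1)\}^{p/2}dy\ge c\int\{E\kappa^2(y-Y_1)\}^{p/2}dy-c\|\kappa\|_p^p.$$

As $\kappa$ is continuous and not identically zero, the last integral is at least $c\int P(|X_1-x|\le1/m)^{p/2}dx$ for some integer $m$. This in turn is at least

$$\frac cm\sum_jP(X_1\in I_j/m)^{p/2}\ge\frac cm\sum_jP(X_1\in I_j)^{p/2}=\infty.$$

Thus $\sqrt\beta\,EF_n\to\infty$ for every small fixed $h$, and hence also along a sequence $h_n$ which tends to zero slowly enough. Such a sequence can be taken admissible.

Finally let $\lambda>1$. The limit in (21) is then $d_p^p\Gamma_p$, so under (3) theorem 2(i) gives (22). If (3) fails, then along the sequence just constructed $EF_n\to\infty$ while $F_n-EF_n$ is tight. The left-hand side of (22) then tends to infinity in probability. ∎

*Proof of theorem 1.* Apply the last statement of theorem 3 with $\lambda=\mu=2$, $\lambda_0=0$ and $C_\psi=1$, for which $b=1/h$. ∎

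## 3. Examples

Consider first standard normal errors, the kernel with $\Phi_K(t)=(1-t^2)_+^3$, and $p=1$. Here $\gamma_1=2/\pi$ and $\ell(4)=\pi/2$, so that $d_1=1$. Let $f_0$ be a density with a finite absolute moment of some order greater than one. By theorem 1, for any $h\to0$ the test which rejects $f=f_0$ when

$$\int|\hat f_n-K_h*f_0|>\frac{48\,h^6e^{1/(2h^2)}}{\pi\sqrt n}\,\sqrt{\log(1/\eta)}$$

has asymptotic level $\eta\in(0,1)$. If $f_0$ is the Cauchy density, then (3) fails, and for some sequence $h\to0$ this test rejects a true hypothesis with probability tending to one. Theorem 2(i) still yields a valid test, once the statistic is centred at its expectation under $f_0$.

Next consider the two error laws which Holzmann & Boysen (2006) examined by simulation only. For $\Phi_\psi(t)=\exp(-|t|^{3/2})$, the Rayleigh limit (22) holds for every $f$ when $p\ge2$. Under assumption 2 it also holds for $1\le p<2$ if $f$ has a finite absolute moment of some order greater than one.

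The $t$-distribution with 5 d.f. has $\lambda=1$ and $\mu=1/\sqrt5$, and satisfies assumption 2(c). Theorem 2(ii) therefore gives a non-normal limit. For $p=2$ and the sinc kernel, Plancherel's theorem shows that the limit law of $T_{n,2}/ET_{n,2}$ has variance

$$\int e^{-2|t|}\,|\Phi_g(\mu t)|^2\,dt<1,$$

so it is not $\chi_2^2/2$ either. Both conclusions agree with their simulations.

Finally, take symmetric stable errors of index $\lambda<1$ and $p=1$, under the conditions of theorem 2(iii). Since $\int g=1$, the variance (5) depends only on $\alpha$. The limit law of the centred $L_1$ error is then free of the unknown density, as it is in (1).
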